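\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\serve}{\mathrm{serve}}
\newcommand{\feed}{\mathrm{feed}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sign}{\mathrm{sign}}

\newcounter{algorithm}
\newenvironment{algorithm}[1][]{\refstepcounter{algorithm}\medskip\begin{mdframed}
\begin{center}{\bf Algorithm \thealgorithm: #1}\end{center}}{\end{mdframed}\medskip}

\title{Private Distances in Bounded-Weight Graphs\\ Below the Fourth Root}
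\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differentially private release of all-pairs distances in a public undirected graph on $V$ vertices whose private edge weights lie in $[0,M]$. Sealfon, who introduced the problem, obtained additive error $\Ot(\sqrt{VM})$ for fixed privacy parameters. For constant $M$, the best published bounds on general graphs are now $\Ot(V^{1/3})$ under approximate differential privacy and $\Ot(V^{1/2})$ under pure differential privacy. Neither uses the bound on the weights. Without such a bound, error $\tilde\Omega(V^{1/4})$ is necessary.

We show that every graph admits an $(\eps,\delta)$-differentially private algorithm with error $\Ot(M+(VM)^{3/13}\eps^{-10/13})$, and an $\eps$-differentially private algorithm with error $\Ot(M+(VM)^{1/3}\eps^{-2/3})$. Since $3/13<1/4$, bounded weights are polynomially easier than unbounded weights on general graphs. The results concern accuracy only: our algorithms do not run in polynomial time.
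\end{abstract}

\section{Introduction}

\subsection{Differential privacy and bounded weights}

Sealfon \cite{Sea16} adapted differential privacy \cite{DMNS06} to networks whose layout is known but whose edge lengths are sensitive. One person may change the vector of lengths by at most one in $\ell_1$ norm. The task is to publish an estimate of the distance between every two vertices while hiding any such change. The difficulty is that one edge can lie on most of the shortest paths, and that the paths themselves depend on the private data.

For arbitrary graphs with weights in $[0,M]$, Theorem 4.3 of \cite{Sea16} gives additive error $\Ot(\sqrt{VM/\eps})$ under $(\eps,\delta)$-differential privacy and $\Ot((VM)^{2/3}\eps^{-1/3})$ under $\eps$-differential privacy. These bounds, and later bounds for the same setting, have since been overtaken by algorithms that allow arbitrary weights \cite{FLZ26,TE26}. No algorithm for arbitrary weights can have error polynomially below $V^{1/4}$ \cite{BDG24,TE26}. We ask whether a bound on the weights makes it possible to pass this limit without any assumption on the topology.

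\subsection{Our results}

The answer is yes. Theorem \ref{thm:main} shows that on every graph, all distances can be released with error
\[
\Ot\big(M+(VM)^{3/13}\eps^{-10/13}\big)\quad\text{or}\quad \Ot\big(M+(VM)^{1/3}\eps^{-2/3}\big)
\]
under $(\eps,\delta)$-differential privacy or $\eps$-differential privacy, respectively. The following table gives the exponent of $V$ in the error for general graphs and constant $M$.

\begin{center}
\begin{tabular}{lccl}
 & pure & approximate & weights\\ \hline
Sealfon \cite{Sea16} & $2/3$ & $1/2$ & bounded\\
Chen et al.\ \cite{CGK23} & $(\sqrt{17}-3)/2\approx0.562$ & $\sqrt2-1\approx0.414$ & bounded\\
Fan, Liu and Zou \cite{FLZ26} & -- & $1/3$ & arbitrary\\
Tofighi Mohammadi and Ebrahimi \cite{TE26} & $1/2$ & $1/3$ & arbitrary\\
This paper & $\mathbf{1/3}$ & $\mathbf{3/13}\approx0.231$ & bounded\\ \hline
Lower bound \cite{BDG24,TE26} & $1/4$ & $1/4$ & arbitrary
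\end{tabular}
\end{center}

Fix any $c>0$. Our two bounds improve polynomially on \cite{TE26} when $M\eps\le V^{1/3-c}$ and $M\eps\le V^{1/2-c}$, respectively. The first is polynomially below the lower bound for arbitrary weights when $M\eps\le V^{1/12-c}$.

\paragraph{Portals and clusters}
We choose about $n=V/r$ \emph{portals} whose removal leaves components in which all vertices are $\Ot(r)$ hops apart. At a cost of $\Ot(rM)$ in the error, only distances between portals matter. Next we cover the graph by clusters of small weighted diameter. Weights may be close to zero, so this cover cannot be read off the topology, and we compute it privately. Inside a cluster with $s$ portals, distances between portals can be released with error about $s$ under pure privacy and $\sqrt s$ under approximate privacy.

A shortest path can be followed through these tables until its clusters have contained $N$ portals. By then it has passed close to one of $\Ot(n/N)$ random \emph{hubs}. Doing this from both ends leaves a single distance between hubs. Taking $N=\sqrt n$ gives the bound for pure privacy.

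\paragraph{Describing small clusters}
Under approximate privacy this argument stops at $(VM)^{1/4}$, because small clusters have the largest error per portal. However, their tables take few bits to write down. We prove that if the distances are close to one of $e^K$ publicly known tables, then they can be released with further error $\Ot(K^{1/4})$. We therefore use released tables only for the clusters with more than $b$ portals, and count the remaining tables and the hub table toward $K$. The error becomes roughly
\[
rM+\frac{N}{\sqrt b}+\Big(nb+\frac{n^2}{N^2}\Big)^{1/4}.
\]
With $b=n^{1/5}$ and $N=n^{2/5}$ this is $O(rM+(V/r)^{3/10})$, and balancing the two terms gives the exponent $3/13$.

\paragraph{Future directions}
The earlier algorithms in the table run in polynomial time. Ours search sets of exponential size, and we do not know whether they can be made efficient. We also prove no matching lower bound, and do not claim that either exponent is optimal.

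\subsection{Previous work on private distances}

\paragraph{Error bounds}
Chen et al.\ \cite{CGK23} and Fan, Li and Li \cite{FLL22} obtained the first sublinear errors for arbitrary weights, by routing long paths through random hubs. The bounded-weight algorithms of \cite{CGK23} also peel off balls and recurse inside them. Fan, Liu and Zou \cite{FLZ26} release the distances among $h$ terminals with error $h^{1/2+o(1)}$ when neighbors differ on one edge. Tofighi Mohammadi and Ebrahimi \cite{TE26} obtain $\Ot(\sqrt h)$ for $\ell_1$ neighbors, and $\Ot(h)$ under pure privacy. These two papers are the closest to ours. For constant weight bounds, Dinitz et al.\ \cite{DFL25} obtain $\Ot(V^{1/3})$ on minor-free graphs and $\Ot(V^{1/4})$ on grids.

\paragraph{Techniques we build on}
In Section \ref{ssec:correct} we select heavily used vertices by an order statistic, and then apply propose-test-release \cite{DL09} to a truncated residual. This scheme is due to \cite{FLZ26}, and was analyzed for $\ell_1$ neighbors in \cite{TE26}. Our version corrects errors of both signs in a given table, at a cost that depends on the number of wrong entries. Flow capacities were used to bound the sensitivity of a score in \cite{TE26}. They play the same role in Section \ref{ssec:sssp}, whose halving step is analogous to the tree splitting of \cite{Sea16}.

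Fitting a short synopsis to sampled queries comes from boosting for queries \cite{DRV10}. Describing sparse neighborhoods explicitly while reaching dense ones through hubs is standard for additive emulators \cite{BV15,KP23}. We also use ball growing \cite{Awe85}, sparse covers \cite{AP90}, and embeddings by distances to random sets \cite{Bou85,Mat96}.

\section{The privacy model}

Let $\G=(\V,\E)$ be a public connected undirected graph with $V=|\V|\ge2$. The private input is $w:\E\to[0,M]$, where $M$ is public. We write $w(P)$ for the weight of a path $P$ and $d_w(u,v)$ for the distance between $u$ and $v$. For a nonempty set $A$, let $d_w(A,v)=\min_{a\in A}d_w(a,v)$. Paths are simple and may consist of a single vertex. Every distance is at most $VM$, and changes by at most $\|w-w'\|_1$ when $w$ is replaced by $w'$. The \emph{hop distance} is the distance when all edges have weight one.

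\begin{defn}[\cite{Sea16}]
Inputs $w,w'$ are \textbf{neighbors} if $\|w-w'\|_1\le1$. Two distributions are \textbf{$(\eps,\delta)$-close} if the probability of each event under either one is at most $\delta$ plus $e^\eps$ times its probability under the other. An algorithm is \textbf{$(\eps,\delta)$-differentially private} if its outputs on any two neighbors are $(\eps,\delta)$-close. It is \textbf{$\eps$-differentially private} if this holds with $\delta=0$.
\end{defn}

A change of norm one may be spread over many clusters, so we also need a stronger property.

\begin{defn}
An algorithm is \textbf{$\eps$-Lipschitz} if its outputs on any two inputs $w,w'$ are $(\eps\|w-w'\|_1,0)$-close.
\end{defn}

\begin{defn}
The \textbf{error} of a table of distance estimates is the largest absolute difference between an entry and the corresponding distance. The table has \textbf{one-sided error} $\eta$ if it has error at most $\eta$ and no entry is an underestimate.
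\end{defn}

Throughout, $\eps\in(0,1]$, $\delta,\gamma\in(0,1/2]$ and $M\eps\le V$. The notation $\Ot$ hides a polynomial in $\log(V/\gamma)$, and also in $\log(1/\delta)$ when $\delta$ appears. Every quantity written as $\Ot(\cdot)$ in a guarantee stands for a public number. We set
\[
J=\lceil\log_2V\rceil+1,\qquad L=\lceil10\ln(V/\gamma)\rceil .
\]
Some accuracy statements below assume a property of $w$. Privacy always holds for all inputs.

\section{Preliminaries}

A real function of $w$ has \emph{sensitivity} $c$ if it changes by at most $c\|w-w'\|_1$ between any two inputs. Minima, maxima and order statistics of functions of sensitivity $c$ again have sensitivity $c$.

\begin{lemma}[Laplace and Gaussian mechanisms \cite{DMNS06,DR14}]\label{lem:noise}
Adding $\Lap(c/\eps)$ noise to a function of sensitivity $c$ is $\eps$-differentially private. If $\eps<1$ and two vectors are within Euclidean distance $c$, then adding independent Gaussian noise of standard deviation $2c\sqrt{\ln(2/\delta)}/\eps$ to each coordinate makes them $(\eps,\delta)$-close.
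\end{lemma}

\begin{lemma}[Exponential mechanism \cite{MT07}]\label{lem:em}
Let each element $z$ of a public finite set $Z$ have a score $q(z)$ of sensitivity $c$. Drawing $z$ with probability proportional to $e^{-\eps q(z)}$ is $2c\eps$-Lipschitz. With probability at least $1-e^{-t}$, the result satisfies $q(z)\le\min q+(\ln|Z|+t)/\eps$.
\end{lemma}

\begin{lemma}[Composition \cite{DR14,BS16}]\label{lem:comp}
Fix $w,w'$ and numbers $\eps_j,\delta_j$. Suppose that for every history, the outputs of step $j$ of an algorithm on $w$ and $w'$ are $(\eps_j,\delta_j)$-close. Then the two transcripts are $(\sum\eps_j,\sum\delta_j)$-close. If all $\delta_j$ are zero and $\sum\eps_j^2\le\eps^2/(9\ln(1/\delta))$, they are also $(\eps,\delta)$-close.
\end{lemma}

\begin{lemma}[Sparse covers \cite{AP90}]\label{lem:ap}
There is a number $\kappa=O(\log V)$ with the following property. For every pseudometric on $\V$ and every $t>0$, there is a family of sets of diameter $O(t\log V)$ such that every closed ball of radius $t$ lies in one of the sets, and every vertex lies in at most $\kappa$ of them.
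\end{lemma}

We use the Chernoff bound in the following form. A sum of independent indicators with mean at most $m$ is at least $6m$ with probability at most $2^{-6m}$.

\section{Computing distances from short descriptions}

The goal of this section is Theorem \ref{thm:describe}, which turns a bound on the description length of the distances into a private algorithm. We first treat a single source, and then tables with few wrong entries.

\subsection{Distances from a single source}\label{ssec:sssp}

\begin{lemma}\label{lem:sssp}
For every public nonempty $A\subseteq\V$ there is an $\eps$-Lipschitz algorithm that, with probability $1-\gamma$, releases $d_w(A,v)$ for all $v\in\V$ with one-sided error $O(LJ^4/\eps)$.
\end{lemma}

The shortest paths from $A$ may all share an edge. We repeatedly publish estimates at new vertices from which paths can restart, and each time we halve the number of paths that need to share an edge.

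\begin{proof}
Write $d(v)=d_w(A,v)$, and set $\eps_0=\eps/(10J^2)$ and $\eta=4LJ/\eps_0$. A \emph{label} is a pair $(v,y)$ consisting of a vertex and a value. It is \emph{valid} if $y\ge d(v)$. A \emph{route} to $t$ consists of a label $(v,y)$ and a path $P$ from $v$ to $t$, and its cost is $y+w(P)$. A route to $t$ from a valid label costs at least $d(t)$.

Given an integer $k$ and prices $c:\V\to\mathbb R$, a \emph{plan} serves at most $k$ vertices, each by one route. Its cost is the total cost of the routes, plus $c(t)$ for every vertex $t$ that it does not serve. Its \emph{congestion} is the largest number of its routes that use one edge.

Let $Y$ be the set of multiples of $1/\eps_0$ in $[0,2VM+1/\eps_0]$. Since $M\eps_0\le V$, we have $V|Y|\le e^L$. Given a set $\LL$ of labels and a divisor $B$ of $k$, put $N=k/B$. For a list $z=((v_1,y_1),\ldots,(v_N,y_N))\in(\V\times Y)^N$ we define two quantities.
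\begin{itemize}
\item $\serve(z)$ is the least cost of a plan of congestion less than $B$ whose routes start from $\LL$ or from entries of $z$, where each entry of $z$ starts at most $B$ routes.
\item $\feed(z)$ is the least value of $\sum_l\max\{0,\mathbf E_{\mu_l}[\text{cost}]-y_l\}$. Here $\mu_l$ ranges over distributions on routes from $\LL$ to $v_l$, subject to $\sum_l\Pr_{\mu_l}[\text{the route uses }e]\le2$ for each edge $e$.
\end{itemize}
Call $z$ \emph{feasible} if such distributions exist. Feasibility does not depend on $w$ or on the values $y_l$.

\begin{algorithm}[Single-source distances]
\noindent Start with $\theta=0$ and $\LL=\{(a,0):a\in A\}\cup\{(v,VM):v\in\V\}$. Let $U(v)$ always denote the least value of a label of $\LL$ at $v$. For $k=2^{J-1},\ldots,2,1$, perform the following \emph{pass}.
\begin{enumerate}
\item Fix the prices $c(t)=U(t)-\theta$.
\item For $B=k,k/2,\ldots,1$, draw a feasible $z$ with probability proportional to $e^{-\eps_0q(z)}$, where
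\[q(z)=\serve(z)/B+2\,\feed(z),\]
and add the labels $(v_l,\min\{y_l+L/\eps_0,VM\})$ to $\LL$.
\item Increase $\theta$ by $2\eta$.
\end{enumerate}
After the last pass, release $U$.
\end{algorithm}

\emph{Privacy.} Given the earlier draws, the constraints in both definitions are public. They give $\serve$ sensitivity $B$ and $\feed$ sensitivity $2$, so $q$ has sensitivity $5$. There are at most $J^2$ draws, and each is $10\eps_0$-Lipschitz.

\emph{Validity.} Suppose that all labels in $\LL$ are valid, and consider a feasible $z$ with $y_l+L/\eps_0<d(v_l)$. Increase $y_l$ by $L/\eps_0$. The new list is feasible and has its values in $Y$. Every route from $\LL$ to $v_l$ costs at least $d(v_l)$, so $\feed$ decreases by exactly $L/\eps_0$. The term $\serve/B$ increases by at most $L/\eps_0$. The new list is therefore at least $e^L$ times as likely as the old one. This map on lists is injective, so the $l$th new label is invalid with probability at most $e^{-L}$.

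By Lemma \ref{lem:em}, each draw also satisfies
\begin{equation}\label{eq:em}
q(z)\le\min q+2NL/\eps_0
\end{equation}
except with probability $e^{-L}$. The total failure probability is at most $2VJ^2e^{-L}\le\gamma$. From now on, assume that all labels are valid and that (\ref{eq:em}) always holds.

\emph{Halving the congestion.} Suppose that before the draw with parameter $B$ there is a plan from $\LL$ of congestion less than $2B$ and cost $C$. We claim that afterwards there is one of congestion less than $B$ and cost at most $C+4kL/\eps_0$.

Direct each route toward the vertex it serves, and add the routes to obtain an integral flow. Cancel all directed cycles, including those of length two, and decompose the remaining flow into paths. Each label starts as many routes as before, and the same vertices are served. Neither the cost nor the congestion increases. We may thus assume that all routes follow one topological order of $\V$.

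Visit the vertices in the reverse of this order. At a vertex $v$, as long as at least $B$ uncut routes contain $v$, choose $B$ of them and cut them at $v$. For these $B$ routes create an entry $(v,y)$, where $y$ is the average cost of their initial parts, rounded up to $Y$. This average is at most $2VM$. Feed the entry by the uniform distribution on the initial parts, and let the final parts be routes that start from the entry.

Each route is cut at most once, so there are at most $N$ entries. Pad the list with copies of $(a,0)$, for some $a\in A$, fed by one-vertex paths. Call the result $z^*$. The feeding distributions put total mass less than $2B/B$ on each edge. Hence $z^*$ is feasible and $\feed(z^*)=0$. If a route of the new plan uses an edge directed from $u$ to $v$, then it comes from a route that was still uncut when the visit to $v$ ended. There are fewer than $B$ such routes. Rounding adds at most $1/\eps_0$ per route, so $\serve(z^*)\le C+k/\eps_0$.

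By (\ref{eq:em}), the list that is drawn has $\serve(z)\le Bq(z)\le C+k/\eps_0+2kL/\eps_0$. Shifting its values adds at most $kL/\eps_0$. This proves the claim.

\emph{Accuracy.} We show that at the start of the pass with parameter $k$, at most $k$ vertices have $U(t)>d(t)+\theta$. This holds in the first pass, where $k\ge V$. If it holds in some pass, then serving these vertices by shortest paths from $A$ is a plan of congestion at most $k$ and cost $\sum_t\min\{d(t),c(t)\}$. After at most $J$ applications of the claim we have a plan of congestion zero whose cost is larger by at most $k\eta$. All its paths are single vertices. If $U'$ is the value of $U$ at the end of the pass, it follows that
\[
\sum_t\big(\min\{U'(t),c(t)\}-\min\{d(t),c(t)\}\big)\le k\eta .
\]
Every term is nonnegative. If $U'(t)>d(t)+\theta+2\eta$, then $c(t)\ge U'(t)-\theta>d(t)+2\eta$, so the term for $t$ exceeds $2\eta$. There are thus at most $k/2$ such vertices, as required. After the pass with $k=1$ there are none, and the one-sided error is at most $2\eta J=O(LJ^4/\eps)$.
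\end{proof}

\subsection{Correcting a few wrong distances}\label{ssec:correct}

For a pair $i=(s_i,t_i)$ we abbreviate $d_w(s_i,t_i)$ to $d_i$. In the next lemma the algorithm is told how many predictions may be wrong, but not which ones.

\begin{lemma}\label{lem:correct}
Let a set $\Q$ of pairs, predictions $(y_i)_{i\in\Q}$, a tolerance $\theta\ge0$ and an integer $k\ge1$ be public. There is an $(\eps,\delta)$-differentially private algorithm that flags some pairs and gives each flagged pair a value $z_i$, with the following guarantee. If at most $k$ pairs have $|y_i-d_i|>\theta$, then with probability $1-\gamma$,
\[
|z_i-d_i|\le\beta\ \text{ for all flagged }i,\qquad |y_i-d_i|\le\theta+\beta\ \text{ for all other }i\in\Q .
\]
Here $\beta=\Ot(k^{1/4}/\eps)$ depends only on $k,V,\eps,\delta,\gamma$.
\end{lemma}

\begin{proof}
We may assume that $k\le V^2$. Let $B=\lceil\sqrt k\rceil$. By adding dummy pairs $(v,v)$ with prediction zero, we may also assume that $|\Q|\ge B$. The algorithm keeps public estimates $U_i$ and uses a number $\eta$ that we choose below. For a vertex $v$, let $\gap_i(v)=d_w(s_i,v)+d_w(v,t_i)-d_i$, and define the \emph{margin}
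\[
m_i(v)=\min\big\{\,|y_i-d_i|-\theta-3\eta,\ \ U_i-d_i-9\eta,\ \ 2\eta-\gap_i(v)\,\big\}.
\]
The \emph{score} of $v$ is the $B$th largest of its margins, and $\rho(w)$ is the largest score of any vertex. All these quantities have sensitivity $3$.

\begin{algorithm}[Correction]
\begin{enumerate}
\item Set $U_i=VM$ for all $i$, and repeat the following for $B+1$ rounds. Select a vertex $v$ of approximately largest score by Lemma \ref{lem:em}. Release estimates $\hat d(v,\cdot)$ by Lemma \ref{lem:sssp}. Replace each $U_i$ by $\min\{U_i,\hat d(v,s_i)+\hat d(v,t_i)\}$.
\item If $\rho(w)+\Lap(9/\eps)\ge-\eta/2$, stop and flag nothing.
\item Let $x_i=\min\{d_i,U_i-10\eta\}$ and $g_i=\sign(x_i-y_i)\max\{0,|x_i-y_i|-\theta-4\eta\}$. Obtain $\tilde g$ by adding to $g$ the Gaussian noise of Lemma \ref{lem:noise} for $c=\sqrt B$ and parameters $(\eps/3,\delta/2)$.
\item Flag $i$ if $|\tilde g_i|>\eta$, and in that case set $z_i=y_i+\tilde g_i+\sign(\tilde g_i)(\theta+4\eta)$.
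\end{enumerate}
\end{algorithm}

Give each of the $2(B+1)$ calls in step 1 the privacy parameter $\eps/(9\sqrt{2(B+1)\ln(2/\delta)})$. Step 1 is then $(\eps/3,\delta/2)$-differentially private by Lemma \ref{lem:comp}. We can choose $\eta=\Ot(\sqrt B/\eps)$, with $\eta\ge3$, so that two conditions hold. First, with probability $1-\gamma/2$, every selected score is within $\eta$ of the largest, every $\hat d(v,\cdot)$ has one-sided error $\eta$, and every Gaussian variable has magnitude at most $\eta$. Second, the Laplace variable has magnitude less than $\eta/2$ except with probability $\min\{\gamma,\delta\}/2$.

\emph{Privacy.} Fix the outcome of step 1 and two neighbors $w,w'$. We claim that $\rho(w)<0$ implies $\|g(w)-g(w')\|_2\le\sqrt B$. Along the segment $w_t=(1-t)w+tw'$, all the $d_i$ and $g_i$ are piecewise linear in $t$. Take a value of $t$ at which they are all differentiable, and fix a shortest path $P_i$ under $w_t$ for each pair. The derivative of $d_i$ is $\sum_{e\in P_i}(w'(e)-w(e))$, and the derivative of $g_i$ is no larger in magnitude.

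Call $i$ \emph{active} if $g_i$ has nonzero derivative. An active pair satisfies $d_i\le U_i-10\eta$ and $|d_i-y_i|\ge\theta+4\eta$ under $w_t$. For each $v\in P_i$, the margin $m_i(v)$ is therefore at least $\eta$ under $w_t$, and at least $\eta-3\ge0$ under $w$. Since $\rho(w)<0$, fewer than $B$ active paths contain any one vertex, and hence any one edge. The derivative of $g$ thus has $\ell_1$ norm at most $B$ and $\ell_\infty$ norm at most $1$. Its $\ell_2$ norm is at most $\sqrt B$, and integrating over $t$ proves the claim.

If $\rho(w)<0$ or $\rho(w')<0$, the claim shows that steps 2--4 have $(2\eps/3,\delta/2)$-close outputs. Otherwise both runs stop in step 2 except with probability $\delta/2$, so the outputs are $(0,\delta/2)$-close. Composing with step 1 proves privacy.

\emph{Accuracy.} Assume that all the noise bounds hold, and call $i$ \emph{wrong} if $|y_i-d_i|>\theta$. Consider a round that starts with $\rho(w)\ge-\eta$. The selected vertex $v$ has $B$ pairs of margin at least $-2\eta$. Each of these is wrong, has $U_i\ge d_i+7\eta$, and has $\gap_i(v)\le4\eta$. After the round it has $U_i\le d_i+6\eta$, so it cannot be counted in a later round. There are therefore at most $k/B\le B$ such rounds. Scores never increase, so $\rho(w)<-\eta$ at the end of step 1, and the algorithm reaches step 3.

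Since $U_i\ge d_i$, we have $|x_i-d_i|\le10\eta$. If $i$ is not flagged, then $|g_i|\le2\eta$, and so $|x_i-y_i|\le\theta+6\eta$. If $i$ is flagged, then $g_i$ is nonzero and has the sign of $\tilde g_i$, and so $|z_i-x_i|\le\eta$. The lemma follows with $\beta=16\eta$.
\end{proof}

\subsection{Distances close to a small family}

\begin{theorem}\label{thm:describe}
Let $\Q_0$ be a public set of pairs, let $\alpha\ge0$ and $K\ge1$ be public, and let $\F$ be a public family of at most $e^K$ tables $\Q_0\to\mathbb R$. There is an $(\eps,\delta)$-differentially private algorithm with the following guarantee. If some table in $\F$ has error at most $\alpha$, then with probability $1-\gamma$ the algorithm releases the distances of all pairs in $\Q_0$ with error $\Ot(\alpha+K^{1/4}/\eps)$.
\end{theorem}

\begin{proof}
We maintain a public table $y$, a tolerance $\theta$, and a bound $W$ on the number of pairs with $|y_i-d_i|>\theta$. Initially $y=0$, $\theta=0$ and $W=V^2$. Each round halves $W$, so $W<1$ after $2J$ rounds.

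Let $\gamma'=\gamma/(6J)$, $K'=K+\ln(1/\gamma')$ and $k=\lceil12K'\rceil$. Let $\beta=\Ot(K^{1/4}/\eps)$ be given by Lemma \ref{lem:correct} for this $k$ and the parameters $\eps/(2J)$, $\delta/(2J)$ and $\gamma'$. At the start of a round, define for each $F\in\F$ a table $y^F$ by
\[
y^F_i=\begin{cases}y_i&\text{if }|F_i-y_i|\le\theta+\alpha+\beta,\\ F_i&\text{otherwise.}\end{cases}
\]
Keeping $y_i$ in the first case is what prevents the tolerance from doubling. The round has three steps.
\begin{enumerate}
\item Put each pair of $\Q_0$ into a fresh sample $\Q$ independently with probability $p=\min\{1,2K'/W\}$. Apply Lemma \ref{lem:correct} to $\Q$, $y$, $\theta$ and $k$.
\item Choose $F\in\F$ such that $|F_i-z_i|\le\alpha+\beta$ for the flagged pairs, and $|F_i-y_i|\le\theta+\alpha+\beta$ for the other pairs of $\Q$. If there is no such table, stop and release $y$.
\item Replace $y$ by $y^F$, $\theta$ by $\theta'=\theta+2\alpha+3\beta$, and $W$ by $W/2$.
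\end{enumerate}
After the last round we release $y$. Only the calls to Lemma \ref{lem:correct} read $w$, so the algorithm is $(\eps,\delta)$-differentially private.

Suppose that $W$ is a correct bound at the start of a round. The expected number of sampled pairs with $|y_i-d_i|>\theta$ is at most $2K'$, so there are at most $k$ of them except with probability $\gamma'$. The conclusion of Lemma \ref{lem:correct} then holds except with probability $\gamma'$. In that event, any table of error at most $\alpha$ is a possible choice in step 2.

Let $F$ be the table actually chosen. For an unflagged pair of $\Q$ we have $y^F_i=y_i$, which is within $\theta+\beta$ of $d_i$. For a flagged pair we have $|F_i-d_i|\le\alpha+2\beta$ and $|y^F_i-F_i|\le\theta+\alpha+\beta$. Hence $y^F$ has error at most $\theta'$ on all of $\Q$.

The tables $y^F$ were defined before $\Q$ was drawn. If one of them has more than $W/2$ entries that are off by more than $\theta'$, then $\Q$ misses all those entries with probability at most $(1-p)^{W/2}\le e^{-K'}$. A union bound over $\F$ shows that, except with probability $\gamma'$, the new bound $W/2$ is correct. All rounds succeed with probability $1-\gamma$, and the final error is at most $2J(2\alpha+3\beta)$.
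\end{proof}

\section{Distances in bounded-weight graphs}

\begin{theorem}\label{thm:main}
Let $\G$ be any connected undirected graph, let $\eps\in(0,1]$ and $\delta,\gamma\in(0,1/2]$, and suppose that $1/V\le M\eps\le V$. There is an $(\eps,\delta)$-differentially private algorithm that, for every $w:\E\to[0,M]$, releases with probability $1-\gamma$ all-pairs distances with error
\[
\Ot\big(M+(VM)^{3/13}\eps^{-10/13}\big).
\]
There is also an $\eps$-differentially private algorithm that does the same with error
\[
\Ot\big(M+(VM)^{1/3}\eps^{-2/3}\big).
\]
\end{theorem}

Both algorithms use an integer $r\in[1,V]$, which we choose at the end. Put
\[
n=V/r,\qquad \lambda=(2r\log_2V+2)M+1/\eps .
\]

\subsection{Portals and clusters}

\begin{lemma}\label{lem:portals}
There is a nonempty set $S\subseteq\V$ of at most $n$ \textbf{portals}, depending only on $\G$ and $r$, with the following properties for every $w$. Each vertex $v$ has a portal $\pi(v)$, independent of $w$, with $d_w(v,\pi(v))\le\lambda$. Any two portals that occur consecutively on a path are at distance at most $\lambda$.
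\end{lemma}

\begin{proof}
While vertices remain, grow a breadth-first ball around one of them in the remaining graph. Stop as soon as the next layer has at most $1/r$ times as many vertices as the ball. Put that layer into $S$, and delete both the ball and the layer. The balls are disjoint, so $|S|\le V/r$. Since $(1+1/r)^r\ge2$, each ball has radius at most $r\log_2V$. If $S$ is empty at the end, add one vertex to it.

Every component of $\G-S$ lies in one ball, so any two of its vertices are at hop distance at most $2r\log_2V$ in $\G$. Every component has a neighbor in $S$, which we take as $\pi(v)$ for its vertices. For a portal we let $\pi(v)=v$. Two consecutive portals on a path are either adjacent or both neighbors of one component. Both properties follow because each edge weighs at most $M$.
\end{proof}

\begin{lemma}\label{lem:cover}
There is an $\eps$-differentially private algorithm that releases a family $\C$ of vertex sets, called \textbf{clusters}, such that every vertex always lies in at most $\kappa$ clusters. With probability $1-\gamma$ the family is \textbf{good}, meaning that every closed $d_w$-ball of radius $2\lambda$ lies in a cluster, and any two vertices of a cluster are at distance at most $\Delta=\Ot(\lambda)$.
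\end{lemma}

\begin{proof}
We use the embedding of \cite{Bou85,Mat96}, and recall its analysis. For each $j\in\{1,\ldots,J\}$, draw $20L$ sets that contain each vertex independently with probability $2^{-j}$. Discard the empty ones.

Fix $u,v$ with $t=d_w(u,v)/(2J+1)>0$. For $0\le i\le J$, let $R_i$ be the closed ball of radius $it$ around $u$ if $i$ is even, and around $v$ if $i$ is odd. Consecutive balls are disjoint. Since $2^J>V$, some $i<J$ has $|R_{i+1}|\le2|R_i|$. Take $j$ with $2|R_i|\le2^j<4|R_i|$. A set $A$ drawn at rate $2^{-j}$ meets $R_i$ and avoids $R_{i+1}$ with probability at least $(1-e^{-1/4})/4>1/20$. In that case $|d_w(A,u)-d_w(A,v)|\ge t$. Except with probability $V^2e^{-L}\le\gamma/2$, every pair $u,v$ has such a set.

Apply Lemma \ref{lem:sssp} to each of the at most $20LJ$ sets, dividing $\eps$ and $\gamma/2$ equally among them. This gives estimates $\hat d(A,\cdot)$ with one-sided error $\eta=\Ot(1/\eps)$. The public pseudometric $D(u,v)=\max_A|\hat d(A,u)-\hat d(A,v)|$ then satisfies
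\[
\frac{d_w(u,v)}{2J+1}-\eta\le D(u,v)\le d_w(u,v)+\eta .
\]
Apply Lemma \ref{lem:ap} to $D$ with radius $2\lambda+\eta$. The resulting family is good with $\Delta=O((\lambda+\eta)\log^2V)$. This is $\Ot(\lambda)$ because $\lambda\ge1/\eps$.
\end{proof}

For a cluster $X$, let $s(X)=|S\cap X|$. Let $w^X$ agree with $w$ on the edges with both ends in $X$, and equal $M$ on all other edges. Then $d_{w^X}(u,v)\ge d_w(u,v)$, with equality if some shortest path from $u$ to $v$ lies in $X$. A \emph{table for $X$} is a table $T_X$ of estimates of $d_{w^X}$ on the pairs of portals in $X$. Its error is measured against $d_{w^X}$.

\begin{lemma}\label{lem:tables}
Let $\C$ be a public family in which every vertex lies in at most $\kappa$ clusters. With probability $1-\gamma$, tables for all $X\in\C$ can be released with one-sided errors $\Ot(s(X)/\eps)$ under $\eps$-differential privacy, or $\Ot(\sqrt{s(X)}/\eps)$ under $(\eps,\delta)$-differential privacy.
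\end{lemma}

\begin{proof}
For each cluster $X$ and each portal in it, apply Lemma \ref{lem:sssp} to $w^X$ from that portal, with a parameter $\eps_X$. There are at most $\kappa V$ calls, and we divide $\gamma$ among them. Fix neighbors $w,w'$, and let $\xi_X=\|w^X-(w')^X\|_1$. Then $\xi_X\le1$ and $\sum_X\xi_X\le\kappa$. Each of the $s(X)$ calls for $X$ has $(\eps_X\xi_X,0)$-close outputs.

For pure privacy take $\eps_X=\eps/(\kappa s(X))$, so that $\sum_Xs(X)\eps_X\xi_X\le\eps$. For approximate privacy take $\eps_X=\eps/(3\sqrt{\kappa s(X)\ln(1/\delta)})$, so that $\sum_Xs(X)\eps_X^2\xi_X^2\le\eps^2/(9\ln(1/\delta))$. Lemma \ref{lem:comp} gives privacy in both cases, and the table for $X$ has one-sided error $\Ot(1/\eps_X)$.
\end{proof}

\subsection{Assembling the tables}

\begin{defn}
Suppose we are given a nonnegative table $T_X$ for each cluster, a set $H\subseteq S$ of \textbf{hubs}, and a nonnegative table $T_H$ of estimates of $d_w$ on $H\times H$. Form a multigraph on $S$ as follows. For each cluster $X$ and $u,v\in S\cap X$, add an edge $uv$ of length $\min\{\Delta,T_X(u,v)\}$. For $u,v\in H$, add an edge $uv$ of length $T_H(u,v)$. The \textbf{assembled table} lists the distances in this multigraph, capped at $VM$.
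\end{defn}

The next lemma shows that the error of the assembled table is governed by the error per portal in the cluster tables.

\begin{lemma}\label{lem:assemble}
Fix $w$, a good family $\C$, and $N\in[1,n]$. Let $H$ contain each portal independently with probability $\min\{1,L/N\}$. With probability $1-\gamma$, we have $|H|\le6nL/N$, and the following holds for all $\tau,\eta\ge0$ and all choices of tables. If each $T_X$ has one-sided error $\tau s(X)$ and $T_H$ has one-sided error $\eta$, then the assembled table has one-sided error
\[
4\Delta+\eta+2\nu N\tau,\qquad\text{where }\nu=2\Delta/\lambda+1=\Ot(1).
\]
\end{lemma}

\begin{proof}
For each two distinct portals $u,v$, fix a shortest path from $u$ to $v$ and split it as follows. Let $a_0=u$. Given $a_{j-1}\ne v$, let $a_j$ be the first later portal on the path at distance at least $\lambda$ from $a_{j-1}$, or $v$ if there is none. Let $a_m=v$ be the last of these portals. By Lemma \ref{lem:portals}, the subpath from $a_{j-1}$ to $a_j$ weighs at most $2\lambda$. It therefore lies in some cluster $X_j$. These choices do not depend on $H$.

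Suppose that $X_i$ and $X_j$ share a vertex, where $i<j$. All subpaths except the last weigh at least $\lambda$, so
\[
(j-i)\lambda\le d_w(a_{i-1},a_{j-1})\le2\Delta .
\]
Each vertex thus belongs to $X_j$ for at most $\nu$ indices $j$. For every set $I$ of indices we obtain
\begin{equation}\label{eq:overlap}
\sum_{j\in I}s(X_j)\le\nu\,\Big|S\cap\bigcup_{j\in I}X_j\Big| .
\end{equation}

Consider the shortest prefix of $X_1,\ldots,X_m$ whose union contains at least $N$ portals, if there is one. This union avoids $H$ with probability at most $e^{-L}$. The same is true for suffixes. By the Chernoff bound, $|H|>6nL/N$ also has probability at most $e^{-L}$. Over all $u,v$, these events have total probability at most $(2V^2+1)e^{-L}\le\gamma$. Assume that none occurs. Then each prefix or suffix that avoids $H$ contains fewer than $N$ portals. By (\ref{eq:overlap}), the errors of its tables sum to at most $\nu N\tau$.

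Every edge of the multigraph is at least as long as the true distance between its ends, so the assembled table contains no underestimate. For the upper bound, note that
\[
T_{X_j}(a_{j-1},a_j)\le d_w(a_{j-1},a_j)+\tau s(X_j).
\]
If no $X_j$ meets $H$, the walk $a_0,\ldots,a_m$ has length at most $d_w(u,v)+\nu N\tau$. Otherwise let $X_i$ and $X_j$ be the first and last clusters that meet $H$, and take hubs $h\in X_i$ and $h'\in X_j$. Consider the walk
\[
a_0,\ldots,a_{i-1},\ h,\ h',\ a_j,\ldots,a_m .
\]
The steps from $a_{i-1}$ to $h$ and from $h'$ to $a_j$ each have length at most $\Delta$. The step from $h$ to $h'$ has length at most $d_w(h,h')+\eta\le d_w(a_{i-1},a_j)+2\Delta+\eta$. The remaining steps together exceed the corresponding true distances by at most $2\nu N\tau$. Adding these bounds proves the lemma.
\end{proof}

\subsection{Proof of the main theorem}

In the following algorithm, $b=n^{1/5}$ and $N=n^{2/5}$. A cluster is \emph{large} if $s(X)>b$, and \emph{small} otherwise. A large cluster satisfies $\sqrt{s(X)}\le s(X)/\sqrt b$. We can therefore fix a public number $\tau=\Ot(1/(\eps\sqrt b))$, with $\tau\ge1/(\eps\sqrt b)$, such that the error bound in step 2 is at most $\tau s(X)$ for every large cluster. Let $\Gamma$ be the set of multiples of $\tau$ in $[0,VM+\tau]$.

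\begin{algorithm}[Bounded-weight distances]\label{alg:main}
\begin{enumerate}
\item Choose $S$ by Lemma \ref{lem:portals}. Release $\C$ by Lemma \ref{lem:cover} with privacy parameter $\eps/3$.
\item Release the tables $T_X$ of the large clusters by Lemma \ref{lem:tables} with parameters $(\eps/3,\delta/2)$.
\item Let $\F$ consist of all tables that can be assembled from the released tables together with any choice of
\begin{itemize}
\item tables with entries in $\Gamma$ for the small clusters,
\item a set $H$ of at most $6nL/N$ hubs, and a table $T_H$ with entries in $\Gamma$.
\end{itemize}
\item Release a table $y$ on $S\times S$ by Theorem \ref{thm:describe}, using the family $\F$, the value $\alpha=4\Delta+\tau+2\nu N\tau$, and parameters $(\eps/3,\delta/2)$.
\item Report $y(\pi(u),\pi(v))$ as the distance between $u$ and $v$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
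We give each randomized step failure probability $\gamma/4$.

\emph{Approximate privacy.} Only steps 1, 2 and 4 of Algorithm \ref{alg:main} read $w$. The family $\F$ is determined by the outputs of steps 1 and 2. By Lemma \ref{lem:comp}, the algorithm is $(\eps,\delta)$-differentially private.

Suppose that steps 1 and 2 succeed. Some set $H$ satisfies the conclusion of Lemma \ref{lem:assemble}. For this set and for each small cluster, take the exact table and round its entries up to $\Gamma$. Each of these tables has one-sided error $\tau$, and the table of a cluster without portals is empty. Every cluster table therefore has one-sided error $\tau s(X)$. By Lemma \ref{lem:assemble}, $\F$ contains a table of error at most
\[
\alpha=\Ot\Big(\lambda+\frac{N}{\eps\sqrt b}\Big)=\Ot\big(rM+n^{3/10}/\eps\big).
\]

We now count $\F$. The tables of the small clusters have
\[
\sum_{X\text{ small}}s(X)^2\le b\sum_{X\in\C}s(X)\le b\kappa n
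\]
entries in total, and $T_H$ has at most $(6nL/N)^2$ entries. Since $M\eps\le V$, we have $|\Gamma|\le V^2\sqrt b+2$. Each entry and each hub can thus be specified with $O(\log V)$ bits. Hence
\[
\ln|\F|=\Ot(nb+n^2/N^2)=\Ot(n^{6/5}).
\]
By Theorem \ref{thm:describe}, the table $y$ has error $\Ot(\alpha+n^{3/10}/\eps)$. Step 5 adds at most $2\lambda$, so the total error is
\[
\Ot\big(rM+(V/r)^{3/10}/\eps\big).
\]
Take $r=\lceil V^{3/13}(M\eps)^{-10/13}\rceil$, which is at most $V$ because $M\eps\ge1/V$. Then $rM\le M+(VM\eps)^{3/13}/\eps$ and $(V/r)^{3/10}\le(VM\eps)^{3/13}$. This proves the first bound.

\emph{Pure privacy.} Perform step 1 as before. Release tables for all clusters by the pure version of Lemma \ref{lem:tables}, with parameter $\eps/3$. Sample $H$ as in Lemma \ref{lem:assemble}, now with $N=\sqrt n$. This sampling does not read $w$. Release $T_H$ by applying Lemma \ref{lem:sssp} from each hub with parameter $\eps/(3|H|)$. Let $y$ be the assembled table, and perform step 5. The algorithm is $\eps$-differentially private.

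With probability $1-\gamma$, Lemma \ref{lem:assemble} applies with $\tau=\Ot(1/\eps)$ and $\eta=\Ot(\sqrt n/\eps)$. The total error is then
\[
\Ot\big(rM+(V/r)^{1/2}/\eps\big).
\]
Take $r=\lceil V^{1/3}(M\eps)^{-2/3}\rceil\le V$. Then $rM\le M+(VM\eps)^{1/3}/\eps$ and $(V/r)^{1/2}\le(VM\eps)^{1/3}$. This proves the second bound.
\end{proof}

\begin{thebibliography}{DMNS06}

\bibitem[AP90]{AP90}
Baruch Awerbuch and David Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem[Awe85]{Awe85}
Baruch Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32(4), 1985.

\bibitem[BDG$^+$24]{BDG24}
Greg Bodwin, Chengyuan Deng, Jie Gao, Gary Hoppenworth, Jalaj Upadhyay, and Chen Wang. The discrepancy of shortest paths. In \emph{ICALP}, 2024.

\bibitem[Bou85]{Bou85}
Jean Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel Journal of Mathematics}, 52, 1985.

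\bibitem[BS16]{BS16}
Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[BV15]{BV15}
Greg Bodwin and Virginia Vassilevska Williams. Very sparse additive spanners and emulators. In \emph{ITCS}, 2015.

\bibitem[CGK$^+$23]{CGK23}
Justin Y. Chen, Badih Ghazi, Ravi Kumar, Pasin Manurangsi, Shyam Narayanan, Jelani Nelson, and Yinzhan Xu. Differentially private all-pairs shortest path distances: Improved algorithms and lower bounds. In \emph{SODA}, 2023. Merges arXiv:2203.16476 and arXiv:2204.02335.

\bibitem[DFL$^+$25]{DFL25}
Michael Dinitz, Chenglin Fan, Jingcheng Liu, Jalaj Upadhyay, and Zongrui Zou. A generalized binary tree mechanism for differentially private approximation of all-pair distances. arXiv:2504.03354, 2025.

\bibitem[DL09]{DL09}
Cynthia Dwork and Jing Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

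\bibitem[DMNS06]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DR14]{DR14}
Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[DRV10]{DRV10}
Cynthia Dwork, Guy N. Rothblum, and Salil Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[FLL22]{FLL22}
Chenglin Fan, Ping Li, and Xiaoyun Li. Breaking the linear error barrier in differentially private graph distance release. arXiv:2204.14247, 2022.

\bibitem[FLZ26]{FLZ26}
Chenglin Fan, Jingcheng Liu, and Zongrui Zou. A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

\bibitem[KP23]{KP23}
Shimon Kogan and Merav Parter. New additive emulators. In \emph{ICALP}, 2023.

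\bibitem[Mat96]{Mat96}
Ji\v{r}\'{\i} Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel Journal of Mathematics}, 93, 1996.

\bibitem[MT07]{MT07}
Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Sea16]{Sea16}
Adam Sealfon. Shortest paths and distances with differential privacy. In \emph{PODS}, 2016. arXiv:1511.04631.

\bibitem[TE26]{TE26}
Alireza Tofighi Mohammadi and Javad B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.

\end{thebibliography}

\end{document}
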